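# How Simply Can Breaking Communities Be Proved Hard?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Alim, Kuhnle and Thai proved that it is NP-complete to decide whether a given number of edge removals can push each of k given communities below its density threshold. We give a short proof of their theorem. The network is a complete graph, the communities are triangles through one node, and a vertex cover is read off by taking the larger endpoint of each removed edge. This family of triangles is known from other reductions, but here it needs no gluing of gadgets, no restricted version of vertex cover and no normalization of solutions. As a separate result, the same idea shows that no polynomial-time algorithm achieves approximation ratio $(1-\epsilon)\ln k$ for any fixed $\epsilon\in(0,1)$, unless P = NP.**

## I. Introduction

Many network protocols rely on groups of nodes that are densely linked to one another, so it is useful to know how many link failures such groups can survive. Alim, Kuhnle and Thai [1] formalized this as the density-based breaking of communities (DBC) problem. They proved that DBC is NP-complete and gave an $O(\log k)$ approximation algorithm for breaking $k$ communities.

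Their hardness proof starts from vertex cover. It creates a four-node gadget for each edge, glues the gadgets by identifying vertices, and argues that a solution may be confined to designated edges. The known reductions for deleting all triangles of a graph offer another route [7], [10]. These avoid the gluing, but they need vertex cover to be hard on graphs without short cycles, and they must account for every triangle of the network. Are any of these steps needed for DBC?

We show that none is. This paper makes two contributions:

- We prove the theorem of [1] in full, using only the NP-completeness of ordinary vertex cover. The triangles we use are classical (see Section III). The contribution is the shorter argument for DBC.
- We extend the argument to hitting set. This shows that the approximation guarantee of [1] has the best possible order unless P = NP. The proof of the main theorem does not use this extension.

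Section II gives the definitions and both proofs. Section III credits the earlier constructions and compares the arguments, and Section IV concludes.

## II. Density-based analysis

### A. Model and Problem Definition

We use the model of [1]. Let $G=(V,E)$ be a simple undirected graph, with edges regarded as two-element sets. For $C\subseteq V$ with $|C|\ge 2$, put

$$\sigma(C)=N^{1-1/N},\qquad\text{where } N=\binom{|C|}{2}. \tag{1}$$

The set $C$ is a *community* if it contains at least $\sigma(C)$ edges of $G$. A set $S\subseteq E$ *breaks* $C$ if $C$ contains fewer than $\sigma(C)$ edges of $E\setminus S$. Communities may overlap.

**Definition.** (DBC) The input is a graph $G$ and a list $\mathscr{C}$ of $k$ of its communities. The task is to find a smallest edge set that breaks every member of $\mathscr{C}$. The decision version also takes a positive integer $l$ and asks whether at most $l$ edges suffice.

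### B. Complexity of DBC

**Theorem 1** (Alim, Kuhnle and Thai [1])**.** *The decision version of DBC is NP-complete.*

*Proof:* By (1), a community left with $r$ edges is broken exactly when $r^N<N^{N-1}$. These integers have polynomially many bits, so a proposed solution can be checked in polynomial time. Hence DBC belongs to NP.

For hardness we use the vertex cover problem, which is NP-complete [9]: given a graph $H$ on $\{1,\dots,n\}$ and a positive integer $l$, is there a set of at most $l$ vertices meeting every edge of $H$?

*Construction.* Keep $l$, let $G$ be the complete graph on $\{0,1,\dots,n\}$, and let

$$\mathscr{C}=\bigl\{\{0,u,v\} : \{u,v\}\in E(H)\bigr\}.$$

This takes polynomial time. Since $2<3^{2/3}<3$, each of these triangles is a community, and it is broken exactly when it loses an edge.

If $A$ is a vertex cover of $H$, then every triangle in $\mathscr{C}$ contains one of the $|A|$ edges $\{0,a\}$ with $a\in A$. So these edges break all of $\mathscr{C}$.

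Conversely, suppose that $S$ breaks all of $\mathscr{C}$. For each edge $\{u,v\}$ of $H$, some $e\in S$ lies in $\{0,u,v\}$, and its larger endpoint is $u$ or $v$. So $\{\max e : e\in S\}$ is a vertex cover of $H$ of size at most $|S|$. ■

*Example.* Let $H$ be the triangle on $\{1,2,3\}$. The communities are $\{0,1,2\}$, $\{0,1,3\}$ and $\{0,2,3\}$. Removing $\{0,1\}$ and $\{2,3\}$ breaks all three, and the larger endpoints $1$ and $3$ cover $H$.

### C. Approximability of DBC

The converse direction above used one property: the larger endpoint of an edge inside a community belongs to the set that the community represents. We now apply this to sets of any size. A large clique survives the loss of one edge, so we give each community an extra node that brings it down to its threshold.

**Definition.** (Hitting set) Given nonempty sets $F_1,\dots,F_k\subseteq\{1,\dots,n\}$, find a smallest subset of $\{1,\dots,n\}$ that meets every $F_i$.

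This is set cover with $k$ elements to be covered. Dinur and Steurer [5] proved that, for every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate within a factor $(1-\epsilon)\ln k$. As usual, such ratios refer to sufficiently large $k$.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Unless P = NP, DBC with $k$ communities has no polynomial-time $(1-\epsilon)\ln k$-approximation algorithm. This holds even when each listed community is broken by the removal of any one of its edges.*

*Proof:* Let $F_1,\dots,F_k$ be an instance of hitting set.

*Construction.* Start with the complete graph on $\{0,1,\dots,n\}$ and add nodes $-1,\dots,-k$. For each $i$, put

$$C_i=\{-i,0\}\cup F_i,\qquad t_i=|F_i|+1,\qquad d_i=\lceil\sigma(C_i)\rceil-\binom{t_i}{2}.$$

Join $-i$ to any $d_i$ of the $t_i$ nodes in $\{0\}\cup F_i$, and to no other node. Let $\mathscr{C}=\{C_1,\dots,C_k\}$.

We must check that $0\le d_i\le t_i$. Write $t=t_i$ and $N=\binom{t+1}{2}=\binom{t}{2}+t$. The upper bound follows from $\sigma(C_i)\le N$. For the lower bound, a set of size $t+1$ has $2^t$ subsets of even size, so $N\le 2^t$ and $\ln N\le t$. Using $\exp(-x)\ge 1-x$, we obtain

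$$\sigma(C_i)=N\exp\Bigl(-\frac{\ln N}{N}\Bigr)\ge N-\ln N\ge\binom{t}{2}.$$

The construction takes polynomial time, because $\lceil\sigma(C_i)\rceil$ is the least $r\in\{1,\dots,N\}$ with $r^N\ge N^{N-1}$. Each $C_i$ contains exactly $\lceil\sigma(C_i)\rceil$ edges. It is therefore a community, and it is broken exactly when it loses an edge.

If $A$ is a hitting set, then the $|A|$ edges $\{0,a\}$ with $a\in A$ break every $C_i$.

Conversely, suppose that $S$ breaks every $C_i$. Map each edge of the form $\{-i,0\}$ to $\min F_i$, and every other edge to its larger endpoint, which is positive. Every edge inside $C_i$ is then mapped into $F_i$. So the image of $S$ is a hitting set of size at most $|S|$.

The two instances thus have the same $k$ and the same optimum, and any DBC solution converts in polynomial time to a hitting set that is no larger. An approximation algorithm for DBC would give the same ratio for hitting set, and the theorem follows from [5]. ■

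When the $F_i$ are the edges of a graph, each $C_i$ has four nodes and $\lceil 6^{5/6}\rceil=5$ edges. The construction therefore also recovers NP-completeness for communities of the particular shape used in [1], without appeal to [5].

## III. Related work

Theorem 1 is due to Alim et al. [1], who also reduce from vertex cover and use communities that one removal breaks. Their gadget represents the two ends of an edge of $H$ by two disjoint network edges. Letting these edges share a node turns the gadget into a triangle and makes vertex identification unnecessary. Their reduction does preserve bounded degree, which ours does not, but their theorem makes no claim about degrees.

Yannakakis [11] proved that destroying all triangles of a graph with the fewest edge deletions is NP-hard. Listing all triangles as communities derives the hardness of DBC from his result, although this leaves the whole reduction inside the citation. Kortsarz et al. [10] showed that a $(2-\epsilon)$-approximation for the triangle problem would give one for vertex cover. The standard reduction between these problems joins a new node to every vertex of a triangle-free graph, and our triangles are taken from it.

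The closest written argument we know is that of Gishboliner and Honest [7, Section 3], who point to Alon and Stav [2] for an earlier use of the idea. They treat general forbidden subgraphs. Specialized to triangles, their proof has three steps that ours omits:

1. It invokes the hardness of vertex cover on graphs of large girth (their Lemma 2.1).
2. It shows that no unintended triangle survives the deletions (their Theorem 3.7).
3. It shows that each edge avoiding the new node belongs to a unique gadget, and replaces it by an edge at that node (their Fact 3.3 and Lemma 3.5).

The first two steps disappear because a DBC instance lists its targets. The third becomes the single map $e\mapsto\max e$, which needs neither uniqueness nor a case distinction. Our proof should therefore be read as a streamlined form of this known reduction, applied to DBC.

Communities through a common node also occur in network sparsification, where edges are kept rather than removed. Herrendorf et al. [8] use the triples $\{u,v,x\}$ with a fixed node $x$, as well as a hitting set version, adapting a reduction of Du and Miller [6]. Theorem 2 follows that pattern and adds the nodes $-i$ to meet the threshold (1). We have not found Theorem 2 stated elsewhere. Edge removal under other notions of cohesion has been studied for trusses and cores [4] and for densest subgraphs [3].

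## IV. Conclusion

The NP-hardness of DBC follows from two observations: a triangle is broken when it loses an edge, and the larger endpoint of any edge in $\{0,u,v\}$ is $u$ or $v$. With one extra node per community, the same reasoning encodes hitting set. Hence the logarithmic approximation ratio known for DBC has optimal order unless P = NP.
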